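# Two Degrees of Freedom Allow Arbitrarily Many Reasoning Shortcuts under Three-Digit Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning shortcut is an unintended concept mapping that satisfies every constraint of a neurosymbolic system. Takemura, Inoue and Nishino ask whether connectivity and constraint strength together rule out bijective shortcuts. We study this question for addition constraints on the labels $0,\dots,r-1$, measuring strength by the corank $d$ of the linear system. Corank one leaves at most one shortcut, and sums of two digits leave at most $2^d d!-1$. For sums of three digits, no bound in terms of $d$ exists once $d\ge2$. For every $k\ge2$ and all sufficiently large $r$, we construct a connected, discriminative system of corank two with trivial automorphism group and exactly $k$ shortcuts, each of which mislabels every output. More generally, a finite set of rational points affinely spanning $\mathbb R^d$, $d\ge2$, is affinely equivalent to the set of valid mappings of a three-digit system of corank $d$ if and only if it lies on an ellipsoid. It follows that Latin rectangles of real rank three can have arbitrarily many rows.

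## 1 Introduction

Neurosymbolic systems often learn concepts from constraints alone. In visual arithmetic, a network sees several digit images and is told only their sum. It may then satisfy every constraint while reading the digits incorrectly. Such a solution is a *reasoning shortcut* (Marconato et al. 2023).

Takemura, Inoue and Nishino (2026) treat this as a constraint satisfaction problem over bijections from neural outputs to labels. They identify four properties that work against shortcuts: discrimination, a trivial automorphism group, a connected constraint graph, and the strength of the constraints. Their main open question is how to formalize strength, and whether strength and connectivity together give uniqueness.

For addition constraints, a natural measure of strength is the *corank*, the number of degrees of freedom that the equations leave over the reals. Corank zero gives uniqueness. One might expect that small corank, together with bijectivity and the other three properties, at least keeps the number of shortcuts small. We determine how far this is true.

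- *Positive cases.* Corank one leaves at most one shortcut (Proposition 1). Two-digit addition of corank $d$ leaves at most $2^d d!-1$, and this is tight. For two-digit addition, connectivity and a trivial automorphism group give uniqueness (Proposition 2).
- *No bound for three digits.* Given enough labels, three-digit addition of corank two admits any prescribed number $k\ge2$ of shortcuts, even when the other three properties hold (Corollary 1).
- *An exact description.* Valid mappings always lie on an ellipsoid. In each corank $d\ge2$, every finite, affinely spanning set of rational points on an ellipsoid occurs, up to affine equivalence (Theorem 1).

**Example 1 (Motivating Example: Magic Squares).** Arrange nine outputs in a $3\times3$ grid with labels $0,\dots,8$. Require each row, each column and both diagonals to sum to 12. The real solutions are

$$\begin{pmatrix}4+a&4-a-b&4+b\\4-a+b&4&4+a-b\\4-b&4+a+b&4-a\end{pmatrix},$$

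so the corank is two. The bijections correspond to the eight points $(\pm1,\pm3)$ and $(\pm3,\pm1)$ of the circle $a^2+b^2=10$.

These eight mappings come from the symmetries of the grid. That mechanism does not scale, because a finite group of rational affine maps of the plane has order at most 12. We reverse the example: we fix the points first, and then look for affine functions that take each label exactly once at each point. This is a perfect matching problem in a hypergraph, which we solve by absorption.

Section 2 discusses earlier work and Section 3 gives the definitions. Section 4 proves the positive results and states the main theorem. Section 5 gives the construction, and Section 6 lists open problems. Appendix A proves the two matching results used in Section 5.

## 2 Related Works

### 2.1 Reasoning Shortcuts and Symmetry

Marconato et al. (2023) characterized reasoning shortcuts, and Bortolotti et al. (2024) provided benchmarks and counting tools. We use the framework of Takemura, Inoue and Nishino (2026). Their connected, discriminative counterexample uses modular constraints, and its two shortcuts come from a cyclic automorphism group. Xu (2026) extends automorphisms to heterogeneous domains and studies when they account for all shortcuts. Our question is how many shortcuts can remain when the automorphism group is trivial and the equations have almost full rank.

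### 2.2 Permutations in Affine Subspaces

The valid mappings of an addition system are the vertices of the permutohedron that lie in an affine subspace. A $d$-dimensional affine subspace contains at most $2^d$ vertices of a hypercube (Odlyzko 1988). Theorem 1 shows that the permutohedron obeys no such bound, already for $d=2$. We know of no earlier construction with unboundedly many vertices in bounded dimension. Hegedüs and Károlyi (2023) study the opposite extreme of hyperplanes. Leader, Russell and Walters (2011) show that certain cyclic quadrilaterals with a transcendental parameter embed in no finite transitive set. Our configurations are rational.

### 2.3 Hypergraph Matchings

We follow the iterative absorption strategy of Glock et al. (2023). Our absorbers adapt the splitting and elimination steps of Keevash (2014). Correcting fractional weights by averaged local gadgets is an idea used by Barber et al. (2017). The gadget we use is the classical switching component of discrete tomography (see Alpers and Larman 2015). The closest matching problem we know is the toroidal queens problem of Bowtell and Keevash (2021), which involves four fixed linear forms. Here there may be any number of forms, and their values are integers.

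## 3 Preliminaries

**Definition 1 (Addition System).** Let $N$ be a set of $r$ outputs and let $S=\{0,\dots,r-1\}$. An *$\ell$-digit addition constraint* is an equation $\phi(n_1)+\dots+\phi(n_\ell)=s$ with $n_i\in N$. Outputs may repeat, although they do not in our constructions. The *corank* of a set $C$ of such constraints is the dimension of its solution space in $\mathbb R^N$.

**Definition 2 (Valid Mappings; Takemura, Inoue and Nishino 2026).** Let $\Phi_C$ be the set of bijections $N\to S$ that satisfy $C$. We assume that it contains the intended mapping $\phi^*$. Its other members are *shortcuts*, and their number is $SM(C)$.

- The *constraint graph* $G_C$ joins outputs that share a constraint.
- $C$ is *discriminative* if no two valid mappings differ by a transposition of labels.
- The *automorphism group* $\mathrm{Aut}(C)$ consists of the permutations $\sigma$ of $S$ with $\sigma\circ\phi\in\Phi_C$ for all $\phi\in\Phi_C$.

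An *ellipsoid* is a set $\{z\in\mathbb R^d:(z-o)^\top H(z-o)=1\}$ with $H$ positive definite.

Besides the inequalities of Chernoff and McDiarmid, we use two published results.

**Fact 1** (Molloy and Reed 2000, Theorem 2; in this form, Ehard, Glock and Joos 2020, Theorem 2.1). Fix $K$ and let $\Delta$ be sufficiently large. Suppose a $K$-uniform hypergraph has degrees at most $\Delta$, and any two vertices share at most $\Delta^{1/2}$ edges. Then its edges can be partitioned into at most $\Delta+\Delta^{1-1/(2K)}\log^5\Delta$ matchings.

**Fact 2** (Gruslys, Leader and Tomon 2019, Theorem 5). Let $\mathcal F$ be a family of subsets of a finite set $P$, and let $q$ be a positive integer. Suppose one multiset of members of $\mathcal F$ covers each point exactly $q$ times, and another covers each point $1 \bmod q$ times. Then some power $P^e$, $e\ge1$, can be partitioned into sets in which one coordinate ranges over a member of $\mathcal F$ and the others are fixed.

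## 4 Theoretical Framework

### 4.1 An Ellipsoid is Necessary

**Proposition 1.** Suppose an injective affine map $F:\mathbb R^d\to\mathbb R^N$ sends every point of $X$ to a bijection $N\to S$, and $|X|\ge2$. Then $X$ lies on an ellipsoid. In particular, an addition system of corank one has at most one shortcut.

*Proof.* The quadratic polynomial $\|F(z)\|_2^2$ has positive definite leading part and equals $\sum_{j<r}j^2$ on $X$. An ellipsoid in $\mathbb R^1$ has two points. ∎

### 4.2 Two-Digit Addition Has Few Shortcuts

**Proposition 2.** If $C$ consists of two-digit constraints and has corank $d$, then $SM(C)\le2^dd!-1$, and this is tight. If $G_C$ is also connected, then $SM(C)=0$ if and only if $\mathrm{Aut}(C)$ is trivial.

*Proof.* Regard a constraint with a repeated output as a loop. A real solution agrees with $\phi^*$ on each non-bipartite component. On a bipartite component it equals $\phi^*+t$ on one class and $\phi^*-t$ on the other, with $t$ free. So there are $d$ bipartite components.

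Suppose $j$ of them are still undetermined. The least unused label must go to the $\phi^*$-least output of one of their at most $2j$ classes, and this choice determines that component. Hence $|\Phi_C|\le\prod_{j=1}^d2j$. Equality holds for $d$ disjoint pairs, each with sum $2d-1$.

Now let $G_C$ be connected and let $\phi$ be a shortcut. Then $d=1$ and $\Phi_C=\{\phi^*,\phi\}$. The permutation $\sigma=\phi\circ(\phi^*)^{-1}$ moves every label by $\pm t$ for some $t>0$. The least label $j$ therefore has $\sigma(j)=\sigma^{-1}(j)=j+t$. Deleting this pair and repeating shows that $\sigma$ is an involution, so it is a nontrivial automorphism. Conversely, if $\Phi_C=\{\phi^*\}$, every automorphism fixes every label. ∎

### 4.3 An Ellipsoid is Sufficient for Three Digits

**Theorem 1 (Realization).** Let $d\ge2$. Let $X\subset\mathbb Q^d$ be a finite set that affinely spans $\mathbb R^d$ and lies on an ellipsoid. For every sufficiently large $r$, there are a set $C$ of three-digit addition constraints on $r$ outputs and an injective affine map $F:\mathbb R^d\to\mathbb R^N$ such that:

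1. the real solution space of $C$ is $F(\mathbb R^d)$, so the corank is $d$;
2. $\Phi_C=F(X)$;
3. any two valid mappings differ at every output, so $C$ is discriminative;
4. $G_C$ is connected and $\mathrm{Aut}(C)$ is trivial.

Taking $k+1$ rational points on the unit circle gives the following.

**Corollary 1.** For every $k\ge2$ and all sufficiently large $r$, some three-digit addition system on $r$ outputs has corank two and exactly $k$ shortcuts. It is connected and discriminative, its automorphism group is trivial, and each shortcut mislabels every output.

A *Latin rectangle* is a matrix whose rows are permutations of $0,\dots,r-1$ and whose columns have no repeated entry.

**Corollary 2.** For every $K\ge3$ and all sufficiently large $r$, the least real rank of a $K\times r$ Latin rectangle is three.

*Proof.* The valid mappings in Corollary 1, with $k=K-1$, form a Latin rectangle. Its rows lie in an affine plane, so its rank is at most three. In a rectangle of rank at most two the rows would be collinear, since they have the same nonzero sum. This contradicts Proposition 1. ∎

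## 5 Construction

Fix $X$ as in Theorem 1 and put $K=|X|\ge3$. The quadratic polynomials vanishing on $X$ form a space defined over $\mathbb Q$, and positive definiteness is an open condition. We may therefore take the ellipsoid to be rational. After translating and scaling,

$$X\subset\mathbb Z^d,\qquad x^\top Hx=1\quad(x\in X).$$

### 5.1 Matchings of Affine Functions

A *vertex* is a pair $(x,t)\in X\times\mathbb Z$, and $t$ is its *value*. An *edge* is a function $f(z)=\langle a,z\rangle+b$ with *slope* $a\in\mathbb Z^d$ and $b\in\mathbb Z$. It covers the $K$ vertices $(x,f(x))$. It is *proper* if their values are distinct.

A *matching* $M$ is a finite set of vertex-disjoint edges. Write $\mathrm{cov}(M)$ for the vertices it covers and $\mathrm{val}(M)$ for their values. Its *defect* is

$$(X\times\mathrm{val}(M))\setminus\mathrm{cov}(M),$$

and $M$ is *closed* if the defect is empty.

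Let $\partial f$ be the indicator vector of the vertices of $f$, and extend $\partial$ linearly to finite real combinations of edges. Vectors in its image are *boundaries*. Images of integer combinations are *integer boundaries*. The indicator of a defect is an integer boundary: take the constant edges with values in $\mathrm{val}(M)$ and subtract the edges of $M$.

Let $V_x$ be the rank-$d$ lattice of edges that vanish at $x$. Given a *base* edge $f$ and *steps* $v_x\in V_x$ for $x\in X$, the corresponding *cube* consists of the edges $f_I=f+\sum_{x\in I}v_x$ with $I\subseteq X$. Since $f_I(y)=f_{I\cup\{y\}}(y)$,

$$\sum_{I\subseteq X}(-1)^{|I|}\partial f_I=0.\tag{1}$$

For distinct $z,z'\in\mathbb R^d$, the linear form $v\mapsto v(z)-v(z')$ is nonzero on $V_x$. In particular, so is $v\mapsto v(z)$ when $z\ne x$. A *generic* choice from a lattice is one that avoids the zeros of finitely many specified nonzero polynomials. Such a choice always exists.

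**Lemma 1 (Absorbers).** Let $Y$ be a finite set of vertices whose indicator is an integer boundary. There is a number $b(Y)$ such that, for every finite $Z\subset\mathbb Z$, there are matchings $A^-,A^+$ of proper edges with

$$|A^-|\le b(Y),\qquad \mathrm{val}(A^-)\cap Z=\varnothing,\qquad \mathrm{cov}(A^+)=\mathrm{cov}(A^-)\sqcup Y.$$

**Theorem 2 (Completion).** Every matching can be extended to a closed matching by adding proper edges.

Both results are proved in Appendix A. The idea for Theorem 2 is that the ellipsoid gives a distribution on edges whose values have almost the same law at every $x\in X$. Correcting and rounding this distribution lets us move the defect into an interval half as long. We repeat until only boundedly many defects are possible, having set aside an absorber for each.

### 5.2 Using Consecutive Labels

A *tile* is a closed matching of proper edges. A *block* is a tile $B$ with $\mathrm{val}(B)=\{0,\dots,|B|-1\}$. The map $f\mapsto\mu f+b$, with integers $\mu\ne0$ and $b$, sends tiles to tiles.

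**Lemma 2.** There are two blocks of coprime sizes.

*Proof.* Apply Lemma 1 with $Y=X\times\{0\}$ and $Z=\{0\}$. Add the constant edge $0$ to $A^-$, apply Theorem 2, and delete that edge again. This gives a tile with a value set $T\not\ni0$. Replacing $A^-$ by $A^+$ gives a tile with value set $T'=T\cup\{0\}$. Its edges are proper, so $T\ne\varnothing$. Choose an integer $h$ with $T'\subseteq[-h,h]$.

Let $P=\{0,\dots,s-1\}$ with $s$ large. Let $\mathcal F$ consist of the value sets of tiles that are contained in $P$. Call $t\in P$ *inner* if $2h\le t\le s-1-2h$, and *outer* otherwise.

Give weight $1/(2|T|+1)$ to both $b+T$ and $b+T'$ for each $h\le b\le s-1-h$. Inner points then have load exactly one, and outer points have load at most one.

For each of the $4h$ outer points $t$, there are $\Omega(s)$ members of $\mathcal F$ consisting of $t$ and inner points. At the left end, take
$$t+\mu(T-\min T),\qquad 2h\le\mu\le(s-1-4h)/(2h).$$
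At the right end, take the mirror images. For fixed $t$, an inner point lies in at most $|T|$ of these sets.

Spread the missing load of each outer point evenly over its sets. Each inner point $u$ acquires an excess of $O(1/s)$. Remove it by moving that much weight from $u+T'$ to $u+T$. For large $s$ all weights are nonnegative rationals, and every load is one. Clearing denominators gives an exact $q$-fold cover for some $q$.

For inner $u$ we have $1_{\{u\}}=1_{u+T'}-1_{u+T}$. Using the sets above, each outer singleton is then also an integer combination of indicators of members of $\mathcal F$. Hence so is $1_P$. Reducing its coefficients modulo $q$ gives the second cover required by Fact 2.

Identify $P^e$ with $\{0,\dots,s^e-1\}$ by base-$s$ expansion. Each part given by Fact 2 becomes $b+s^iA$ with $A\in\mathcal F$, which is the value set of a tile. These tiles together form a block of size $s^e$. Repeating the argument with $s+1$ gives the second block. ∎

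Let $B_0$ be one of these two blocks.

**Lemma 3.** For every tile $M$ there is a block $\widehat M$ containing a translate of $M$. Each slope of $\widehat M$ is a slope of $M$ or a positive integer multiple of a slope of $B_0$.

*Proof.* Translate $M$ so that its values lie in $R=\{0,\dots,\rho-1\}$. Take the edges $f+\rho j$ for $f\in M$ and $0\le j<|B_0|$. Add the edges $t+\rho g$ for $t\in R\setminus\mathrm{val}(M)$ and $g\in B_0$. ∎

### 5.3 Proof of Theorem 1

The outputs will be the edges of a block $B$, and $F(z)$ will be the mapping $f\mapsto f(z)$. Let $\mathrm{Sol}(B)$ be the set of $z\in\mathbb R^d$ for which this mapping is a bijection onto $\{0,\dots,|B|-1\}$. It always contains $X$.

*Appending* a block $B'$ to $B$ produces the block $B\cup(|B|+B')$. We claim that its solution set is $\mathrm{Sol}(B)\cap\mathrm{Sol}(B')$. The affine function $\sum_{f\in B}f$ equals $\binom{|B|}2$ on $X$, and hence everywhere. A set of $|B|$ distinct nonnegative integers with this sum must be $\{0,\dots,|B|-1\}$. So a solution never mixes the labels of the two blocks, which proves the claim.

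*Step 1: removing unwanted solutions.* Fix distinct $x_0,y_0\in X$. Choose generically $f_0\in V_{x_0}$, $g_0\in V_{y_0}$ and $2d-1$ further edges, so that:

- these edges are proper and form a matching;
- for $x,y\in X$, we have $f_0(x)=g_0(y)$ only when $(x,y)=(x_0,y_0)$;
- any $d$ of the $2d-1$ further slopes are linearly independent.

By Theorem 2 and Lemma 3, a block $B$ contains a translate of this matching. Its slopes span $\mathbb R^d$, so $\mathrm{Sol}(B)$ is finite.

Let $z\in\mathrm{Sol}(B)\setminus X$. Choose a generic cube in which all edges are proper, the vertices $(y,f_I(y))$ with $y\in X$ and $I\subseteq X\setminus\{y\}$ are distinct, and the numbers $f_I(z)$ are distinct. Its edges with $|I|$ even form a matching. So do those with $|I|$ odd, and the two matchings cover the same vertices.

Put a translate of the even matching into a block, again by Theorem 2 and Lemma 3. Replacing it by the same translate of the odd matching gives a second block. The two blocks have different multisets of values at $z$, so $z$ fails to be a solution of at least one. Append that one to $B$.

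Do this for every such $z$, and also append both blocks of Lemma 2. The resulting block $B_1$ has $\mathrm{Sol}(B_1)=X$. Appending further blocks preserves this.

*Step 2: enlarging the set of slopes.* Let $\Sigma$ be the set of slopes of $B_1$, and fix linearly independent $a_1,\dots,a_d\in\Sigma$. Call a sequence $\kappa=(\kappa_0,\dots,\kappa_j)$ of positive integers *steep* if $\kappa_{i+1}\ge|B_1|\kappa_i$ for all $i<j$. The sums $\sum\kappa_it_i$ with $0\le t_i<|B_1|$ are then distinct, so

$$M_\kappa=\Big\{\sum_i\kappa_if_i: f_i\in B_1\Big\}$$

is a tile.

For each $a\in\Sigma$, write $c_0a=\sum_{i=1}^dc_ia_i$ with integers $c_i$ and $c_0\ge1$. Choose $\lambda=(\lambda_0,\dots,\lambda_d)$ growing so fast that both $\lambda$ and $\lambda'=(\lambda_0+c_0,\lambda_1-c_1,\dots,\lambda_d-c_d)$ are steep. Then

$$\lambda_0a+\sum_{i=1}^d\lambda_ia_i=\lambda_0'a+\sum_{i=1}^d\lambda_i'a_i.\tag{2}$$

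Enlarge $B_1$ as follows.

1. Append $\widehat M_\kappa$ for every nonempty prefix $\kappa$ of each of these sequences.
2. Append the blocks $\{\mu f+j:f\in B_1,\ 0\le j<\mu\}$ for $1\le\mu\le\Lambda$. Here $\Lambda\ge4$ exceeds every entry of the sequences and every multiplier that Lemma 3 introduced in item 1.
3. If $B'$ is the current block, append its reflection $\{|B'|-1-f:f\in B'\}$. Then append two more copies of the result.
4. Append copies of the two blocks of Lemma 2 to reach size $r$. This is possible for all large $r$ and adds no new slopes.

Call the final block $N$. Its slopes are the vectors $\mu a$ with $a\in\Sigma$ and $0<|\mu|\le\Lambda$, together with the slopes of the tiles $M_\kappa$ and their negatives. Each slope is nonzero and occurs at least three times.

*Step 3: the constraints.* Whenever the slopes of three distinct edges $f,g,h\in N$ sum to zero, $f+g+h$ is a constant $s$. Put $\phi(f)+\phi(g)+\phi(h)=s$ into $C$. Every $F(z)$ satisfies $C$, and $F$ is injective because the slopes span $\mathbb R^d$.

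Let $\psi$ solve the homogeneous system. We show that $\psi$ is a linear function of the slope.

Every slope belongs to a zero-sum triple of slopes. For the multiples of $a\in\Sigma$, use $\pm(a,\mu a,-(\mu+1)a)$ with $1\le\mu<\Lambda$. For a slope of $M_\kappa$, split off its last summand. Since each slope occurs three times, two edges with the same slope can be completed to constraints by the same pair of other edges. Thus $\psi$ depends only on the slope, and it sums to zero on every zero-sum triple of slopes.

Fix $a\in\Sigma$ and put $u_\mu=\psi(\mu a)$. The triples give

$$u_{-2}=-2u_1,\qquad u_2=-2u_{-1},\qquad u_3=2u_1-u_{-1},\qquad 2u_2=-u_{-4}=u_1+u_3.$$

Hence $u_{-1}=-u_1$, and induction gives $u_\mu=\mu u_1$ for $0<|\mu|\le\Lambda$.

Induction on the length of $\kappa$ now gives $\psi(\pm\sum\kappa_ib_i)=\pm\sum\kappa_i\psi(b_i)$ for all $b_i\in\Sigma$. Applying this to both sides of (2) yields $c_0\psi(a)=\sum c_i\psi(a_i)$. So $\psi$ agrees on every slope with the linear form determined by $\psi(a_1),\dots,\psi(a_d)$.

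This proves part 1. Part 2 follows from $\mathrm{Sol}(N)=X$. Part 3 holds because all edges are proper.

*Step 4: connectivity and automorphisms.* Suppose $N$ splits into two nonempty parts with no constraint meeting both. Let $W_1,W_2$ be the spans of their slopes. A homogeneous solution remains a solution when it is set to zero on the second part. By Step 3, every linear form on $W_1$ therefore extends to one that vanishes on $W_2$, so $W_1\cap W_2=\{0\}$.

Both spaces are nonzero, so both are proper subspaces. Together they contain at most $2d-2$ of the $2d-1$ slopes chosen in Step 1. This is a contradiction, so $G_C$ is connected.

Finally, let $\sigma\in\mathrm{Aut}(C)$, with $\sigma\circ F(x_0)=F(x)$ and $\sigma\circ F(y_0)=F(y)$. Let $f,g\in N$ be the translates of $f_0,g_0$ from Step 1. Then

$$f(x)=\sigma(f(x_0))=\sigma(g(y_0))=g(y).$$

This forces $x=x_0$, so $\sigma$ is the identity. ∎

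## 6 Conclusion

For bijective mappings, corank bounds the number of shortcuts when sums have two terms or when the corank is at most one. For three-digit addition of corank at least two it gives no bound, even together with connectivity, discrimination and a trivial automorphism group.

Corank does bound the cost of repair. Each pin added by the greedy algorithm of Takemura, Inoue and Nishino is violated by a current solution, so it lowers the corank. At most $d$ pins are therefore added, however many shortcuts there are.

Two questions remain. Our proof needs a very large label set and gives no useful estimate of the least $r$ that allows $k$ shortcuts in corank two. It also leaves open whether some efficiently computable measure of strength other than corank gives useful bounds.

## A Full Proofs

Implicit constants depend only on $X$ and $H$. The *height* of a vertex is the absolute value of its value. The height of an edge, a set or a vector is the largest height occurring in it. Since $X$ affinely spans $\mathbb R^d$, height is a norm on affine functions. We write $\delta_u$ for the indicator vector of a vertex $u$.

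### A.1 Absorbers

*Proof of Lemma 1.* Fix an expression $1_Y=\sum_i\varepsilon_i\partial f_i$ with $\varepsilon_i=\pm1$. Call the vertices of the $f_i$ *old*. We rewrite the expression in two rounds.

*Splitting.* For each term $\varepsilon\partial f$ in turn, take a cube with base $f$. By (1), we may replace the term by
$$\varepsilon\sum_{I\ne\varnothing}(-1)^{|I|+1}\partial f_I.$$
Choose the steps generically, so that the new edges are proper and the vertices $(y,f_I(y))$ with $\varnothing\ne I\subseteq X\setminus\{y\}$ are distinct, have not appeared before, and have values outside $Z$.

Each new vertex now lies in exactly one positive and one negative term. Each term contains at most one old vertex. At an old vertex $u$, the positive terms outnumber the negative terms by $1_Y(u)$. Pair each negative term through $u$ with a different positive term through $u$.

*Elimination.* Let $\partial g-\partial g'$ be such a pair, with $u=(x,t)$. The two edges come from different cubes, so they share only $u$. Take a cube with base $g$ and step $v_x=g'-g$. By (1), we may replace the pair by
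$$\sum_{I\not\subseteq\{x\}}(-1)^{|I|+1}\partial g_I.$$

Choose the other steps generically. We require that the new edges are proper, and that the vertices $(y,g_I(y))$ with $I\subseteq X\setminus\{y\}$ and $I\not\subseteq\{x\}$ are distinct, have not appeared before, and have values outside $Z$. Distinctness is possible because $g_I(y)-g_J(y)$ depends on a free step unless $I\triangle J=\{x\}$. In that case it equals $\pm(g'(y)-g(y))\ne0$.

The new terms avoid $u$. They cover each other vertex of $g$ once positively, and each other vertex of $g'$ once negatively. They cover each new vertex once with each sign.

After all pairs have been treated, an old vertex $u$ lies in $1_Y(u)$ positive terms and no negative term. Every other vertex in use lies in one term of each sign. Let $A^+$ and $A^-$ consist of the positive and negative terms. Their sizes are bounded in terms of the initial expression alone. ∎

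### A.2 Boundaries Have Short and Well-Spread Preimages

**Lemma 4.** Let $e$ be a boundary of height at most $m$, where $m\ge2$. Then $e=\partial\omega$ for some $\omega$ of height $O(m)$ with $\|\omega\|_1=O(\|e\|_1\log m)$.

*Proof.* Choose an integer $Q\ge1$ such that, for all distinct $x,y\in X$, some edge in $V_y$ takes the value $Q$ at $x$. Fix $x$ and an integer $h\ge1$. Use $h$ times these edges as the steps for $y\ne x$, and the constant $t$ as the base. In the alternating sum over $I\subseteq X\setminus\{x\}$, all vertices away from $x$ cancel, leaving

$$\sum_{i=0}^{K-1}(-1)^i\binom{K-1}{i}\delta_{(x,\,t+iQh)}.\tag{3}$$

So (3) is the boundary of a signed sum of $O(1)$ edges of height $O(|t|+h)$.

Put $s=Q+1$, and let $J$ be least with $s^J\ge m$. For a vertex $(x,t)$ with $|t|\le m$, define
$$G_j=\{u\in s^j\mathbb Z:u\equiv t \pmod Q\}.$$
These are nested progressions with differences $Qs^j$.

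Take the $K-1$ least terms of $G_j$ that are at least $t$. Let $\pi_j$ be the vector on $\{x\}\times G_j$ of Lagrange coefficients that evaluate polynomials of degree at most $K-2$ at $t$ from their values at these terms. Then $\pi_0=\delta_{(x,t)}$ and $\|\pi_j\|_1=O(1)$.

The vector $\pi_j-\pi_{j+1}$ is supported on $O(1)$ consecutive terms of $G_j$, and it annihilates polynomials of degree at most $K-2$. Its generating polynomial along $G_j$ is therefore divisible by $(1-\zeta)^{K-1}$. So it is a combination, with bounded coefficients, of $O(1)$ vectors (3) with $h=s^j$.

Let $D$ be the linear map $\delta_{(x,t)}\mapsto\delta_{(x,st)}$. Summing over $j<J$ and over the support of $e$ gives

$$e=\partial\omega'+D^Je'.$$

Here $\omega'$ satisfies the required bounds, $e'$ has height $O(1)$, and $\|e'\|_1=O(\|e\|_1)$.

We claim that $e'$ is a boundary. Since $D\partial f=\partial(sf)$, the map $D$ acts on the space of finitely supported vertex vectors modulo boundaries. This quotient has finite dimension, by (3) with $h=1$. The action is surjective, because $\pi_0-\pi_1$ is a boundary and $\pi_1$ lies in the image of $D$. Hence it is injective. As $D^Je'$ is a boundary, so is $e'$.

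Boundaries of height $O(1)$ form a fixed finite-dimensional space. A fixed linear right inverse of $\partial$ on that space gives $e'=\partial\omega''$, where $\omega''$ has height $O(1)$ and $\|\omega''\|_1=O(\|e\|_1)$. Replace each edge $f$ of $\omega''$ by the edge $s^Jf$, and add $\omega'$. ∎

For a vertex $u=(x,t)$, let $\chi_u$ be the uniform probability distribution on the edges $t+v$, where $v\in V_x$ has height at most $m$. There are $\Theta(m^d)$ such edges. For a sufficiently large constant $L\ge1$, let $E_m$ be the set of edges $\langle a,z\rangle+b$ with

$$a^\top H^{-1}a\le(Lm)^2,\qquad |b|\le Lm.$$

By the Cauchy–Schwarz inequality, their values lie in $I_m=[-2Lm,2Lm]$.

**Lemma 5.** Let $U$ be a set of vertices of height at most $m$ whose indicator is a boundary. Then

$$1_U=\partial\Big(\sum_{u\in U}\chi_u-\eta\Big)$$

for some $\eta$ supported on $E_m$ with $\|\eta\|_\infty=O(|U|\,m^{-d-1}\log m)$.

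*Proof.* Let $f$ be an edge of height $O(m)$. Choose the edges $f_{\{x\}}$ independently with laws $\chi_{(x,f(x))}$. They determine a random cube with base $f$ and steps $f_{\{x\}}-f$. Taking expectations in (1) gives

$$\partial f=\partial\Big(\sum_{x\in X}\chi_{(x,f(x))}-\eta_f\Big),\qquad \eta_f=\sum_{|I|\ge2}(-1)^{|I|}\,\mathrm{Law}(f_I).$$

Let $x,y\in I$ be distinct, and condition on the other steps. For $f_I$ to equal a given edge, the step at $x$ must take a prescribed value at $y$, which has probability $O(1/m)$. The step at $y$ is then prescribed completely, which has probability $O(m^{-d})$. Hence $\|\eta_f\|_\infty=O(m^{-d-1})$.

Write $1_U=\partial\omega$ as in Lemma 4, and sum the identity with coefficients $\omega(f)$. The coefficient of $\chi_u$ becomes $(\partial\omega)(u)=1_U(u)$. The vector $\eta=\sum_f\omega(f)\eta_f$ satisfies the stated bound. It has height $O(m)$, so it is supported on $E_m$ when $L$ is large enough. ∎

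### A.3 Halving the Height of the Defect

Put $\alpha=1/(100K)$.

**Lemma 6.** Let $m$ be sufficiently large. Let $M$ be a matching whose defect $U$ has height at most $m$ and size at most $m^{1-4\alpha}$. Let $Z\supseteq\mathrm{val}(M)$ be a set of integers with $|Z\cap I_m|\le m^{1-\alpha}$. Then $M$ can be extended by proper edges so that:

- the new defect has height at most $m/2$ and size at most $(m/2)^{1-4\alpha}$;
- there are at most $m^{1-3\alpha}$ new values, none of them in $Z$.

*Proof.* Put $p=m^{-4\alpha}\log^2m$.

*Step 1: fractional weights.* Take $\eta$ from Lemma 5. We use two kinds of weighted edges, treating repeated edges as separate copies.

- For each $u\in U$, take the edges of $\chi_u$ with their probabilities as weights. Call $u$ their *root*.
- Take unrooted edges with the weights $pm^{-d}1_{E_m}-\eta$. For large $m$ these weights lie in $[0,2pm^{-d}]$.

Each $u\in U$ is the root of total weight one. By Lemma 5, the total weight covering $(x,t)$ other than as a root is exactly
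$$pm^{-d}\,|\{f\in E_m:f(x)=t\}|.$$

This count is the number of integer points in the convex body
$$\{a\in\mathbb R^d:\ a^\top H^{-1}a\le(Lm)^2,\ |t-\langle a,x\rangle|\le Lm\}.$$
It equals the volume of the body up to $O(m^{d-1})$. The volume does not depend on $x$: substitute $a=H^{1/2}a'$ and note that $H^{1/2}x$ is a unit vector. So the non-root weight at $(x,t)$ is

$$q(t)+O(p/m),\tag{4}$$

where $q(t)=O(p)$ is independent of $x$. Both the weight and $q(t)$ vanish outside $I_m$.

Any two vertices lie together in edges of total weight $O(1/m)$. For unrooted edges, and for edges rooted at one of the two vertices, this holds because only $O(m^{d-1})$ such edges contain both. For any other root, the two vertices impose independent linear conditions on the slope, since no three points of an ellipsoid are collinear. These roots contribute $O(|U|/m^2)$ in total.

Call $t$ *good* if $t\notin Z$ and $q(t)\ge pm^{-\alpha}$. Delete every improper edge, and every edge with a non-root value that is not good. Improper edges have total weight $O(p)$. By (4), the other deleted edges have total weight $O(pm^{1-\alpha})$. No edge survives in two copies, because the root of a surviving edge is its only vertex with value in $Z$.

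Summing the weights over all vertices shows that the remaining total weight $W=O(pm)$ satisfies

$$KW\ge|U|+K\sum_{t\text{ good}}q(t)-O(pm^{1-\alpha}).\tag{5}$$

*Step 2: choosing the values.* Form a set $T$ by including each good $t$ independently with probability $q(t)$. Keep an edge if all its non-root values lie in $T$, and divide its weight by the product of $q(t)$ over those values. Since the edge is proper, this preserves its expected weight. The weight grows by a factor of at most $m^{5K\alpha}=m^{1/20}$. Let $W'$ be the new total weight.

The expected load at each $u\in U$ is at most one. Conditional on $t\in T$, the expected load at $(x,t)$ is at most $1+O(m^{\alpha-1})$, by (4).

By the bound on pairs of vertices, changing the decision for one other value changes such a load by $O(m^{-19/20})$. One decision changes $W'$ by $O(m^{1/20})$ and $|T|$ by at most one. There are $O(m)$ decisions. By McDiarmid's inequality and a union bound, we can fix $T$ so that all loads on $U\cup(X\times T)$ are at most $1+2m^{-1/4}$, and

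$$|W'-W|\le m^{3/4},\qquad |T|\le\sum_{t\text{ good}}q(t)+m^{3/4}.\tag{6}$$

*Step 3: rounding.* Sample each kept edge independently with probability $m^{1/2}$ times its weight. Any two vertices share weight $O(m^{-19/20})$, so these probabilities and all expected codegrees are below one. By Chernoff's inequality, some outcome has:

- degrees at most $\Delta=m^{1/2}+m^{1/3}$;
- codegrees at most $m^{1/4}$;
- at least $m^{1/2}W'-m$ edges.

Fact 1 partitions these edges into at most $m^{1/2}(1+m^{-\alpha})$ matchings. The largest has at least $W'-O(pm^{1-\alpha})$ edges. By (5) and (6), it leaves $O(pm^{1-\alpha})$ vertices of $U\cup(X\times T)$ uncovered.

This matching is disjoint from $M$, so we may add it. The defect now has size $O(pm^{1-\alpha})$ and height at most $2Lm$. We have used $O(pm)$ new values.

*Step 4: moving the defect inward.* The real affine function $g_x(z)=(1+x^\top Hz)/2$ equals one at $x$. There is a constant $\gamma>0$ with $0\le g_x(y)\le1-2\gamma$ for all distinct $x,y\in X$.

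Suppose the defect has height at most $\ell$, where $m/2\le\ell\le2Lm$, and let $(x,t)$ belong to it. The function $tg_x-t$ lies in the real span of $V_x$. Hence $\Omega(m^d)$ edges through $(x,t)$ are within $\gamma\ell$ of $tg_x$ on $X$. All their other vertices have height at most $(1-\gamma)\ell$.

Only $o(m)$ values in $I_m$ belong to $Z$ or have been used. So only $o(m^d)$ of these edges are improper or take such a value away from $x$. Add one of the remaining edges, and do this for each vertex of the defect in turn.

This round multiplies the size of the defect by at most $K^2$ and replaces $\ell$ by $(1-\gamma)\ell$. After $O(1)$ rounds the height is at most $m/2$. The defect then has size $O(m^{1-5\alpha}\log^2m)$, and there are $O(m^{1-4\alpha}\log^2m)$ new values in total. Both are within the stated bounds for large $m$. ∎

### A.4 Completion

*Proof of Theorem 2.* Let $M$ be the given matching. Fix a large power of two $m_0$, depending only on $X$ and $H$. Let $\mathcal Y$ be the finite family of vertex sets of height at most $m_0$ whose indicators are integer boundaries. Put
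$$\beta=K\Big(|M|+\sum_{Y\in\mathcal Y}b(Y)\Big),$$
and choose $m_1\ge m_0$ with $m_1^{1-\alpha}\ge2\beta$.

Translate $M$ so that its values avoid $I_{m_1}$. For each $Y\in\mathcal Y$ in turn, take $A_Y^\pm$ from Lemma 1, with the values of $A_Y^-$ avoiding $I_{m_1}$ and all earlier values. Then $M'=M\cup\bigcup_YA_Y^-$ is a matching with at most $\beta$ values.

For a large enough power of two $m$, the defect of $M'$ meets the height and size conditions of Lemma 6. Apply the lemma at the scales $m,m/2,\dots,2m_0$. At scale $m$, let $Z$ consist of the current values and all integers of absolute value at most $m^{1-2\alpha}$. Each application supplies the height and size conditions for the next.

It remains to check that $|Z\cap I_m|\le m^{1-\alpha}$ at each scale. There are three contributions.

- $M'$ contributes nothing if $m\le m_1$, and at most $\beta\le m^{1-\alpha}/2$ otherwise.
- The central interval contributes $O(m^{1-2\alpha})$.
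- An earlier scale $m'$ contributes at most $(m')^{1-3\alpha}$, and it contributes only if $(m')^{1-2\alpha}<2Lm$. Summing over powers of two gives $O(m^{(1-3\alpha)/(1-2\alpha)})$.

The last two bounds are $o(m^{1-\alpha})$, with constants independent of $M'$. So the condition holds when $m_0$ is large enough.

The final defect $Y$ has height at most $m_0$, and its indicator is an integer boundary. Hence $Y\in\mathcal Y$. Replacing $A_Y^-$ by $A_Y^+$ covers exactly the missing vertices and gives a closed matching. Translating back, we obtain a closed extension of $M$ in which every added edge is proper. ∎
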